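\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Hidden convexity in multiobjective optimization on manifolds:\\ three objectives versus four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when a smooth coercive problem with at most three objectives can be made strongly convex. Three properties are shown to be equivalent. First, no subproblem has a spurious Pareto critical point, even after a small perturbation. Second, increasing rescalings of the objectives are strongly geodesically convex for a common Hadamard metric. Third, such rescalings become strongly convex in the ordinary sense after a single global change of variables. No condition is imposed on the dimension or on the rank of the differentials. Examples then show that the number three is optimal in two respects. There are four objectives with the first property which are not simultaneously quasiconvex for any Riemannian metric. There are also four convex objectives on a Hadamard manifold which no change of variables makes quasiconvex, and this persists under uniformly small perturbations. In this sense, curvature enlarges the class of convex multiobjective problems exactly from four objectives on.
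\end{abstract}

\noindent\textbf{AMS classification:} 90C29; 90C26; 53C20

\section{Introduction}

In multiobjective optimization one looks for points at which no objective can be improved without worsening another. Descent methods such as \cite{FS} find Pareto critical points, and these need not be Pareto optimal. The usual way to close this gap is to assume that all objectives are convex.

One motivation for working on Riemannian manifolds is that a nonconvex problem may become convex for a suitable metric. Steepest descent, subgradient and proximal point methods for Riemannian multiobjective problems were developed in \cite{BFO,BC,BCM}, using convexity, quasiconvexity or a sign condition on the curvature. Tang, He, Jian and Chao \cite{THJC} gave a descent method for locally Lipschitz objectives which needs none of these assumptions. It returns approximately critical points, and strict geodesic convexity is what guarantees that critical points are optimal \cite[Lemma 3.3]{THJC}. They also point out that convexity on a manifold is hard to check. However, neither the Pareto set nor the set of critical points depends on the metric, or on the scale in which each objective is measured. This raises two questions. If a problem has no spurious critical points, is it convex for some metric and some scales? And if it is, could the same be achieved by a change of variables, without any curvature?

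For one objective, questions of this kind go back to \cite{RC,U}. Wang and Ye \cite{WY} gave criteria for a function to be convex with respect to some connection. A coercive function whose only critical point is a nondegenerate minimizer is a squared norm in suitable coordinates, up to a constant; see \cite{BCR} and the earlier normal form in \cite{GSW}. Boumal, Criscitiello and Rebjock \cite{BCR} further proved that smooth Polyak--\L ojasiewicz functions on contractible manifolds are convex for some complete metric. These results do not apply to several functions, because one metric has to serve all of them. This requirement matters: constrained problems whose functions are convex under different changes of variables are NP-hard \cite{FHLW}. For vector objectives, Smale \cite{S} studied the local structure of Pareto sets, Hamada et al.\ \cite{H} described the Pareto sets of strongly convex problems, and Li \cite{L} convexified the Pareto front by rescaling the objectives. To our knowledge, no published result characterizes the vector objectives that can be convexified.

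The aim of this paper is to answer both questions for smooth coercive objectives. For $m\le3$ objectives both answers are positive (Theorem \ref{main}). The robust absence of spurious critical points is equivalent to a pointwise second-order condition, to strong convexity for a Hadamard metric, and to Euclidean strong convexity after a diffeomorphism, where increasing rescalings of the objectives are allowed. This is a converse to \cite[Lemma 3.3]{THJC}. For $m\ge4$ and dimension at least three, both answers are negative (Theorems \ref{noRiem} and \ref{noEucl}).

The main difficulty is the shape of the Pareto set. For three objectives it is a curved triangle whose sides may wind, and it may be pinched at infinitely many points. Away from this set we know only that common descent directions exist, so we need a chart in which the whole convex hull of the Pareto set stays under control. We split the Pareto set into a central part and at most three caps. A central projection makes the central part convex, and each cap is flattened against one of its faces. A blow-up argument carries the construction through the pinches. Finally, the rest of the manifold is compressed into a thin shell.

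The sections are arranged as follows. Section \ref{pre} collects definitions and elementary facts. Section \ref{chart} constructs a chart near the Pareto set from objects called strips, and Section \ref{strips} proves that strips exist. Section \ref{global} establishes the main theorem. Section \ref{four} gives the examples with four objectives.

\section{Preliminaries}\label{pre}

Throughout, $\M$ is a connected smooth manifold of dimension $d\ge1$ without boundary, and smooth means $C^\infty$. We consider
\begin{equation}\label{prob}
\min_{x\in\M}F(x):=(f_1(x),\dots,f_m(x)),
\end{equation}
where each $f_i$ is smooth and \emph{coercive}, that is, has compact sublevel sets. Let $\Delta\subset\R^m$ be the unit simplex, with vertices $e_i$, and put $f_\lambda=\sum_i\lambda_if_i$. Inequalities between vectors are componentwise. A \emph{rescaling} of a function $h$ is a function $\psi\circ h$, where $\psi$ is smooth and $\psi'>0$. A function is \emph{strongly convex} if its Hessian is bounded below by a positive multiple of the metric.

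\begin{definition}
A point $x$ is \emph{Pareto optimal} if $F(y)\le F(x)$ implies $F(y)=F(x)$. It is \emph{Pareto critical} if $df_\lambda(x)=0$ for some $\lambda\in\Delta$, called a \emph{multiplier} at $x$. In that case $H_\lambda$ denotes the Hessian of $f_\lambda$ at $x$, which does not depend on a metric. The set of Pareto critical points is denoted by $P$.
\end{definition}

By the separation theorem, $x\notin P$ if and only if some $v\in T_x\M$ has $df_i(v)>0$ for all $i$.

\begin{definition}
Problem \eqref{prob} is \emph{benign} if the following holds for every smooth compactly supported function $p$ and all sufficiently small $|\varepsilon|$: each Pareto critical point of each subfamily of $(f_i+\varepsilon p)_i$ is Pareto optimal for that subfamily.
\end{definition}

We shall see that this is equivalent to the following condition at every $x\in P$ and for every multiplier $\lambda$ at $x$:
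\begin{equation}\label{SO}
H_\lambda(\xi,\xi)>0\quad\text{whenever }\xi\ne0\text{ and }\lambda_i\,df_i(\xi)=0\text{ for all }i.
\end{equation}

\begin{definition}
Given a metric or a chart, a function $h$ is \emph{strongly quasiconvex} (sqc) at $x$ if $\Hess h$ is positive definite on $\ker dh(x)$.
\end{definition}

This condition is open and is invariant under rescalings. If $dh(x)\neq0$, it implies that $\{h\le h(x)\}$ is convex near $x$ in the chart. If $X=(X_a)$ is a chart and $D^2$ is the Hessian in any other chart, then the Hessian in the chart $X$ is
\begin{equation}\label{change}
\Hess h=D^2h-\sum_a\frac{\partial h}{\partial X_a}D^2X_a .
\end{equation}
We often use the following consequence of compactness.

\begin{itemize}
\item[(F)] If a quadratic form $Q$ is positive definite on $\ker\ell_0\cap\ker\ell$, where $\ell_0,\ell$ are linear forms (possibly zero), then $Q+K\ell^2$ is positive definite on $\ker\ell_0$ for large $K$. This holds uniformly for compact families of $(Q,\ell_0,\ell)$ and their small perturbations.
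\end{itemize}

The rescaling argument in the next lemma is classical; see \cite{K,L}.

\begin{lemma}\label{rescale}
(i) A coercive function which is sqc everywhere for a Riemannian metric has a strongly convex rescaling.

(ii) If \eqref{SO} holds, the objectives have coercive rescalings for which $H_\lambda\succ0$ at every $x\in P$ and for every multiplier. Each $f_\lambda$ then has exactly one critical point $x(\lambda)$. This point is the global minimizer of $f_\lambda$ and depends smoothly on $\lambda$.
\end{lemma}

\begin{proof}
We have $\Hess(\psi\circ h)=\psi'\,(\Hess h+k\,dh^2)$ with $k=\psi''/\psi'$. So (i) follows from (F) if $k$ and $\psi'$ are sufficiently large and grow sufficiently fast.

For (ii), compactness gives for each $t$ a number $K(t)\geq0$ such that $H_\lambda+K(t)\sum_i\lambda_idf_i^2\succ0$ at all critical pairs $(x,\lambda)$ with $\min_if_i(x)\le t$. We may take $K$ nondecreasing. Apply to all objectives one $\psi$ with $k\ge K$. The new multipliers are proportional to $(\lambda_i/\psi'(f_i))_i$, so the new Hessians are positive multiples of $H_\lambda+\sum_i\lambda_ik(f_i)df_i^2\succ0$. Now every critical point of the coercive function $f_\lambda$ is a nondegenerate local minimizer. Their basins for a gradient flow are disjoint open sets covering $\M$, so there is only one. The implicit function theorem gives smoothness.
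\end{proof}

\begin{lemma}\label{benign}
Problem \eqref{prob} is benign if and only if \eqref{SO} holds.
\end{lemma}

\begin{proof}
By compactness, \eqref{SO} persists when $\varepsilon p$ is added and $|\varepsilon|$ is small. By Lemma \ref{rescale}, a critical point of a subfamily is then the unique minimizer of a weighted sum of rescalings of its members. Hence it is Pareto optimal for that subfamily.

Conversely, let \eqref{SO} fail for $(x,\lambda,\xi)$. Since $H_\lambda$ is linear in $\lambda$, we may assume that $\lambda$ is an extreme point of the set of multipliers. Let $I$ be its support. Then every linear relation among the $df_i(x)$, $i\in I$, is a multiple of $\lambda$. In a chart $y$ centred at $x$, take $p=-|y|^2$ near $0$, and put $g_i=f_i+\varepsilon p$ with $\varepsilon>0$. Then $\sum_i\lambda_iD^2g_i(\xi,\xi)=-\kappa<0$, and the equations $D^2g_i(\xi,\xi)+dg_i(\eta)=-\kappa$, $i\in I$, have a solution $\eta$. All $g_i$ with $i\in I$ decrease along $y=t\xi+t^2\eta/2$ for small $t>0$. So $x$ is critical but not optimal for this subfamily.
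\end{proof}

We also need a version of the Tietze--Nakajima theorem; see \cite{BK}.

\begin{lemma}\label{tietze}
Let $\cK\subset\M$ be compact and connected, and let $X$ be a local diffeomorphism from a neighbourhood of $\cK$ into $\R^d$. Suppose that each point of $\cK$ has a neighbourhood in $\cK$ which $X$ maps injectively onto a convex set. Then $X(\cK)$ is convex, and $X$ is injective near $\cK$.
\end{lemma}

\begin{proof}
Measure lengths in $\cK$ through $X$. Any two points are joined by a shortest path in $\cK$. Its image is locally straight, so it is a segment of the same length. Thus $X(\cK)$ is convex and $X$ is injective on $\cK$, hence on a neighbourhood of $\cK$.
\end{proof}

\section{A convexifying chart near the Pareto set}\label{chart}

In this section and the next, $m=3$, $d\ge2$, and the conclusions of Lemma \ref{rescale}(ii) hold. Thus $P=x(\Delta)$ is compact and connected. Its \emph{sides} are the sets $P^l=\{x(\lambda):\lambda_l=0\}$. Differentiating $df_\lambda(x(\lambda))=0$ gives
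\begin{equation}\label{diff}
H_\lambda(\dot x,\cdot)=-\textstyle\sum_i\dot\lambda_i\,df_i .
\end{equation}
Consequently, along the curve $\tau\mapsto x((1-\tau)\lambda+\tau\lambda')$,
\begin{equation}\label{curve}
\tfrac{d}{d\tau}f_\lambda=\tau q,\qquad \tfrac{d}{d\tau}f_{\lambda'}=-(1-\tau)q,\qquad q=H_{(1-\tau)\lambda+\tau\lambda'}(\dot x,\dot x).
\end{equation}
Here $q>0$ throughout unless $x(\lambda)=x(\lambda')$.

If $\operatorname{rank}dF\le1$ at a point of $P$, its multipliers contain the intersection of $\Delta$ with a line, so the point lies on two sides. If the rank is $2$, the multiplier is unique and $x(\cdot)$ is an immersion there. Near a compact set of such points, therefore, $P$ is the part $\{\lambda\ge0\}$ of a smooth surface $S$ parametrized by $\lambda$, and $T\M=TS\oplus\ker dF$ along $S$. The pullback of $T\M$ to a neighbourhood of $\Delta$ is trivial. Hence the normal bundle of $S$ is an orientable bundle over an open planar set, and so it is trivial. We can thus write $S=\{z=0\}$ with a submersion $z$ into $\R^{d-2}$.

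We first choose the levels at which $P$ will be cut. A similar vector appears in three-player bargaining \cite{B}.

\begin{lemma}\label{quota}
There is $c\in\R^3$ with the following properties, where $\{i,j,l\}=\{1,2,3\}$.

(i) The three sets $\{f_i<c_i\}$ are disjoint, and $F(x)\le c$ implies $F(x)=c$.

(ii) Exactly one point $a^l$ has $f_i\le c_i$ and $f_j\le c_j$. It lies on $P^l$, and every other point of $P^l$ has $f_i<c_i$ or $f_j<c_j$.

(iii) $f_l\ge c_l$ on $P^l$.
\end{lemma}

\begin{proof}
For $s\ge\min f_i$ let $v_{ij}(s)=\min\{f_j:f_i\le s\}$. By \eqref{curve}, this function is continuous and bounded. So $v_{31}\circ v_{23}\circ v_{12}$ has a fixed point $c_1$. Put $c_2=v_{12}(c_1)$ and $c_3=v_{23}(c_2)$. For $(i,j)=(1,2),(2,3),(3,1)$, the inequality $f_i\le c_i$ implies $f_j\ge c_j$, and equality is attained. This proves (i). A point of equality is critical for $(f_i,f_j)$, so it lies on $P^l$, and it is unique by \eqref{curve}. If $\lambda_l=0$ and $x(\lambda)\ne a^l$, then $f_\lambda(x(\lambda))<f_\lambda(a^l)\le\lambda\cdot c$. This proves (ii), and (iii) follows from (i) and (ii).
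\end{proof}

We call $P\cap\{f_i<c_i\}$ the $i$th \emph{cap}. By (iii), every multiplier there has $\lambda_i>0$. For small $\delta>0$ put
\[
Y_i=f_i-c_i+\delta,\qquad C_\delta=P\cap\{Y\ge0\}.
\]

All caps are treated alike, so we describe the first, assuming that it is nonempty. Its \emph{tip} is $x_*=x(e_1)$. Let $t_*=Y_1(x_*)$, and define the \emph{slices} $Z_t=\{Y_1=t\}$ and the sets $P_t=P\cap Z_t$. Let $t_*<t<\delta$. By \eqref{curve}, for each $\mu\in[0,1]$ exactly one point of $Z_t$ has a multiplier with $\lambda_2:\lambda_3=(1-\mu):\mu$. It depends smoothly on $(t,\mu)$ and is a nondegenerate minimizer of $(1-\mu)f_2+\mu f_3$ on $Z_t$. These points form $P_t$. If $dF$ has rank $1$ at one of them, then $df_2$ and $df_3$ are negative multiples of $df_1$ there, and $P_t$ is a single point. We call such a level a \emph{pinch}. At the other levels, called \emph{regular}, $P_t$ is an embedded arc in $S$. The level $t_*$ is called regular or a pinch according as $dF(x_*)$ has rank $2$ or $1$.

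\begin{lemma}\label{core}
For all small $\delta>0$ there are a compact set $\cB\supset C_\delta$, a chart $X$ near $\cB$ with $X(\cB)$ convex, and a function $w>0$ with $\Hess w\prec0$ on $\cB$, such that:

(i) if the $i$th cap is empty, then $\Hess f_i\succ0$ on $\cB$;

(ii) otherwise $b_i=wY_i$ is an affine function of $X$ and is nonnegative on $\cB$. The \emph{faces} $\cB\cap\{Y_i=0\}$ are disjoint, and $f_i$ is sqc on $\cB$ outside the $i$th face.
\end{lemma}

\begin{proof}
If $wY_i$ is affine, then
\begin{equation}\label{persp}
w\Hess f_i+2\,dw\,df_i+Y_i\Hess w=0 .
\end{equation}
So the last assertion follows from the others. The faces are disjoint by Lemma \ref{quota}(i).

\emph{Case I: no point has $F\le c$.} Then $a^1,a^2,a^3$ are distinct. All caps are nonempty, since $c_1=\min f_1$ would give $a^2=a^3$. The only possible point of $C_0=P\cap\{F\geq c\}$ on $P^l$ is $a^l$. So no point of $C_0$ lies on two sides, and $dF$ has rank $2$ on $C_\delta$ for small $\delta$. On $C_\delta$ at most one $Y_i$ vanishes, and the tips are excluded. Hence $\lambda\cdot Y>0$ there. Put
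\[
\cB=C_\delta,\qquad w=1/(Y_1+Y_2+Y_3),\qquad X=(b_1,b_2,z).
\]
Since $\lambda\cdot dY=0$, we have $\ker db=\ker dF$, so $X$ is a local diffeomorphism. Summing \eqref{persp} with weights $\lambda_i$ gives $\Hess w=-wH_\lambda/(\lambda\cdot Y)\prec0$.

The set $C_\delta$ is connected, because $P$ is obtained from it by attaching three disjoint compact sets along connected sets. In the plane $z=0$ it is bounded by the lines $b_i=0$ and by pieces of the sides near the points $a^l$. Parametrize $P^3$ by $\lambda=(1-\tau,\tau,0)$, and at a point of $C_\delta\cap P^3$ put $N=Y\times Y'$. As $\delta\to0$, we have $Y\to(0,0,f_3(a^3)-c_3)$ at such points, and \eqref{curve} gives
\[
N\cdot Y''\to(f_3(a^3)-c_3)(f_1'f_2''-f_2'f_1'')=(f_3(a^3)-c_3)\,q^2>0 .
\]
Let $\xi\in TS$ have $dF(\xi)=(0,0,-1)$. By \eqref{diff}, $d\lambda_3(\xi)>0$, so $\xi$ points into $P$. Moreover $N\cdot dY(\xi)=Y_2f_1'-Y_1f_2'>0$. Thus the side bends away from its tangent line $\{N\cdot b=0\}$ towards $P$. So $C_\delta$ is locally convex in the coordinates $X$, and Lemma \ref{tietze} applies.

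\emph{Case II: $F(a)=c$ for some $a$.} Then $a=a^1=a^2=a^3$ is critical for every pair of objectives, so the nonzero differentials $df_i(a)$ have pairwise opposite directions. The $i$th cap is empty exactly when $df_i(a)=0$. Also $C_0=\{a\}$, as each point of $P$ is the unique minimizer of some $f_\lambda$. If all differentials vanish, then $P=\{a\}$ and a small coordinate ball suffices. Otherwise, after relabelling and multiplying $f_2$ by a constant, we have at $a$ that $df_1\ne0$, $df_3=0$, and $df_2=-\alpha_2df_1$ with $\alpha_2\in\{0,1\}$. Put $\alpha_3=0$.

Complete $r=c_1-f_1$ to a chart $(r,x')$ centred at $a$. The functions $f_j+\alpha_jf_1$, $j=2,3$, have nondegenerate minima at $a$. With $y=x'/r$ it follows that
\begin{equation}\label{top}
f_j=c_j+\alpha_jr+r^2g_j(r,y),\qquad j=2,3,
\end{equation}
where $g_j$ is smooth up to $r=0$ and $g_j(0,\cdot)$ is a positive quadratic polynomial with positive definite Hessian. For small $r>0$, each $(1-\mu)g_2+\mu g_3$ has a critical point with $y$ bounded, and $\partial_rf_j>0$ there. These points are therefore the points of $P$ on the slice. The same holds in the second cap if it is nonempty. Hence $C_\delta$ lies within distance $O(\delta)$ of $a$.

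Put $E=f_2-c_2+\alpha_2(f_1-c_1)$, $w=1/(2\delta+E)$ and $X=(wY_1,x'/\delta)$. If $\alpha_2=1$, then $wY_2=1-wY_1$. In the variables $(r,x')/\delta$, as $\delta\to0$, the map $X$ converges smoothly on bounded sets to an invertible affine map. Likewise $(f_3-c_3)/\delta^2$, $E/\delta^2$ and $1/(2\delta)-w$ converge to positive definite quadratic forms. So we can take $X(\cB)$ to be the product of $[0,1]$ with a large ball independent of $\delta$.
\end{proof}

The next definition describes what is needed to extend $X$ over a cap. Distances refer to any fixed metric.

\begin{definition}\label{strip}
A \emph{strip} over a compact interval $I\subset[t_*,0]$ consists of a compact set $\cD$ with $P\cap\{Y_1\in I\}\subset\cD\subset\{Y_1\in I\}$, a submersion $\zeta$ into $\R^{d-1}$, and a vector field $V$ with $d\zeta(V)=0$, both defined near $\cD$, such that:
\begin{itemize}
\item[(S1)] $df_2(V)<0$, $df_3(V)<0$ and $df_1(V)\ge\kappa\dist(\cdot,x_*)$ on $\cD$, for some $\kappa>0$;
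\item[(S2)] $\zeta$ maps $\cD\cap Z_t$ bijectively onto a convex set $D_t$, and $D_t\subset D_{t'}$ for $t\le t'$;
\item[(S3)] for $t>t_*$, the restrictions of $f_2,f_3$ to $Z_t$ are sqc on $\cD\cap Z_t$ in the chart $\zeta$.
\end{itemize}
A strip over $[t_*,0]$ is \emph{attached} to $\cB$ if $\cD\cap Z_0$ is the first face, $\zeta|_{Z_0}$ is an affine function of $X$, and $\zeta(P\cap\cD)\subset\operatorname{int}D_0$.
\end{definition}

\begin{lemma}\label{attach}
Suppose that $\cB$ is as in Lemma \ref{core} and has nonempty interior, and that every nonempty cap has an attached strip. Then there are a compact set $\cK\supset P$ and a chart near $\cK$ in which $\cK$ is convex and all $f_i$ are sqc on $\cK$.
\end{lemma}

\begin{proof}
We modify $X$ and $\cB$ inside $\{f_1<c_1\}$. The modifications for the other caps take place in disjoint sets. Write $t=Y_1$.

\emph{Step 1: the new coordinates.} After an affine change, $X=(0,\zeta)+tU$ near the face, where $U=(w,W)$ is smooth. Near the tip, choose a chart $(s,\zeta)$ with $V=\partial_s$; in it $D^2t\succ0$. For a large constant $C$, consider $w$ near the face, $C-|\zeta|^2$ everywhere, and $C+s$ near the tip. These functions are positive. Where $dt(V)>0$, their restrictions to the slices have negative definite Hessians in the chart $\zeta$; for the last one the Hessian is $-D^2t/t_s$. Blend them by a partition of unity depending only on $t$, and cut off $W$. This extends $U$ to a map $(\omega,W)$ near $\cD$, such that $\omega$ has the same two properties and $U=(C+s,0)$ near the tip.

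Fix a smooth function $A_1$ with $A_1(t)=e^t/2$ for $t\le0$, $A_1(t)=t$ for $t\ge2$, and $A_1''>0$ on $(-\infty,2)$. For large $K$ put $A(t)=A_1(Kt)/K$ and
\[
X_K=(0,\zeta)+A(t)U .
\]
Then $X_K=X$ for $t\ge2/K$. For $t\le2/K$ write $\pi=A'\in(0,1]$, $\epsilon=A/A'=O(1/K)$ and $k=A''/A'\ge0$. For each $\eta>0$, we have $k\to\infty$ uniformly on $\{\pi\le1-\eta\}$ as $K\to\infty$.

\emph{Step 2: the tip.} Near the tip, $X_K$ is a local diffeomorphism wherever $t_s\ge0$. By \eqref{change},
\[
\Hess h=D^2h-h_s\,\frac{K\omega\,dt^2+\omega D^2t+2\,dt\,ds}{\omega t_s+1/K}.
\]
For $h=t$, this equals $D^2t/(K\omega t_s+1)\succ0$ on $\ker dt$. Since $dt(x_*)=0$, the numerator is uniformly positive definite near $x_*$ and the denominator is small. Hence, if $h_s(x_*)<0$, there is a neighbourhood $O$ of $x_*$ such that $\Hess h\succ0$ on $O\cap\{t_s\ge0\}$ for all large $K$. Choose one $O$ for $f_2$, $f_3$ and
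\[
\rho_1=\kappa_1(t-t_*)-dt(V).
\]
Here $\kappa_1>0$ is so small that $\rho_1<0$ on $\cD\setminus\{x_*\}$, which is possible by (S1).

\emph{Step 3: a thin set containing $\cD$.} Extend $D_t$ as a constant on each side of $[t_*,0]$. The function $\dist(\zeta,D_t)^2$ is convex in $\zeta$ and nonincreasing in $t$. Subtract a small constant, mollify, and add a much smaller multiple of $|\zeta|^2-t$. This gives a smooth function $\rho_2(t,\zeta)$ which is negative on $\cD$ and has $\partial_t\rho_2<0$ and $\partial_\zeta^2\rho_2\succ0$. Let $\cN$ be the part of $\{\rho_1\le0,\ \rho_2\le0,\ t\le\eta_0\}$ near $\cD$, with $\eta_0>0$ small. The map $(t,\zeta)$ is injective near $\cD$ on $\{dt(V)\ge0\}$. So $\cN$ is compact and can be made to lie in any given neighbourhood of $\cD$. We take it so thin that $\rho_1<0$ on $\cN\setminus O$, that the strict inequalities in (S1), (S3) and Step 1 persist there, and that $f_2,f_3$ are sqc in the chart $X$ on $\cN\cap\{t\geq0\}$.

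\emph{Step 4: away from the tip.} On a compact subset of $\cN\setminus\{x_*\}$, use $(t,\zeta)$ as the reference chart. For $t\le2/K$,
\[
dX_K=(0,d\zeta)+\pi(U\,dt+\epsilon\,dU),\qquad D^2X_K=\pi(kU\,dt^2+2\,dt\,dU+\epsilon D^2U).
\]
Thus $X_K$ is a local diffeomorphism for large $K$. For a fixed function $h$, let $\nu$ be $\pi$ times its gradient in the coordinates $X_K$. The first formula gives
\[
\nu=\bigl((h_t-\pi h_\zeta\cdot W)/\omega,\ \pi h_\zeta\bigr)+O(\epsilon).
\]
The second formula and \eqref{change} give
\begin{equation}\label{hess}
\Hess h=\bigl[D^2h-2\,dt\,(\nu\cdot dU)\bigr]-k\,(h_t+O(\epsilon))\,dt^2-\epsilon\,\nu\cdot D^2U .
\end{equation}
For $h=t$, this equals $-\epsilon D^2\omega/\omega+O(\epsilon^2)\succ0$ on $\ker dt$.

Let $h=f_2$ or $f_3$ on $\cN\setminus O$, so that $h_t<0$. By (S3), the bracket is positive definite on $\ker dh\cap\ker dt$. Where $\pi>1-\eta$ we have $0<t\le2/K$. If $\eta$ is small, the bracket is then close to the Hessian in the chart $X$, so it is positive definite on all of $\ker dh$. Where $\pi\le1-\eta$, we use (F). Hence $f_2$ and $f_3$ are sqc for large $K$. By (F), the same holds for $\rho_2$ on $\cN\cap\{\rho_2=0,\ t\le0\}$.

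\emph{Step 5: the new set.} Replace $\cB\cap\{t\le2/K\}$ by
\[
\{x\in\cN:\ t\le2/K,\ X_K(x)\in X(\cB)\}.
\]
For large $K$ the two descriptions agree near $t=2/K$, because the face lies in the interior of $\cN$. The new set contains $P\cap\{t\le2/K\}$. Indeed, for $t\le0$ this holds because $\zeta(P\cap\cD)\subset\operatorname{int}D_0$ and $0<A\le2/K$, and it extends to small $t>0$ by continuity. At its points, $\zeta$ lies within $o(1)$ of $D_0$, so $\rho_2$ can vanish only where $t<0$. By Steps 2 and 4, the new set is locally an intersection of convex sets in the coordinates $X_K$, and all $f_i$ are sqc on it.

After treating all caps, let $\cK$ be the component containing $P$, and apply Lemma \ref{tietze}.
\end{proof}

\section{Existence of strips}\label{strips}

Away from the tip, we describe a strip by the inverse charts $\varphi_t:D_t\to Z_t$. Then (S1) says that $\partial_t(f_j\circ\varphi_t)<0$ for $j=2,3$. We build strips downwards, from $t=0$ to $t=t_*$, using two operations.

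First, (S1) and (S3) are open conditions. So we may \emph{thicken} a strip, replacing all $D_t$ above some level greater than $t_*$ by their closed $\varepsilon$-neighbourhoods.

Second, consider strips over adjacent intervals with common end $t_0$. Suppose that, after an affine change of the lower chart $\zeta^-$, it agrees on $Z_{t_0}$ with the upper chart $\zeta^+$, and that the lower set $D_{t_0}$ is contained in the upper one. We then say that the strips \emph{match}. Write $\zeta^-=\zeta^++(t-t_0)G$ near the smaller set, and cut off $G$. Replace $t-t_0$ in this formula by a smoothing of $\min\{t-t_0,0\}$ with slope in $[0,1]$. As the smoothing interval shrinks, the charts on the slices change by $o(1)$ in $C^2$. Normalized by $dY_1(V)=1$, the new field $V$ is within $o(1)$ of a convex combination of the old ones. Thus matching strips, once thickened near and above $t_0$, can be \emph{joined} into one strip.

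At a regular level $t>t_*$, call a chart $\zeta$ of $Z_t$ near $P_t$ \emph{straight} if it maps $S\cap Z_t$ into the first coordinate axis, $\ker d\zeta_1=\ker dF$ on $P_t$, and $f_2,f_3$ are sqc on $P_t$. These properties survive any reparametrization of $\zeta_1$, since on the slice $\ker df_j=\ker d\zeta_1$ unless $df_j=0$.

\begin{lemma}\label{regular}
Let all levels in $[t_0,t_1]$ be regular, with $t_0<t_1$. Every straight chart at $t_1$ is the top chart of a strip over $[t_0,t_1]$ with $\cD\subset P$. If $t_0>t_*$, its bottom chart is straight and can be replaced by any straight chart that has the same orientation and agrees with it on $S$.
\end{lemma}

\begin{proof}
Since $\lambda_1>0$, the forms $df_2,df_3$ are independent on $TS$. We seek $V\in TS$ with $df_j(V)<0$ for $j=2,3$, and with $d\lambda_j(V)>0$ where $\lambda_j=0$. If only $\lambda_3$ vanishes, a small perturbation of the vector with $dF=(0,0,-1)$ works by \eqref{diff}; the case of $\lambda_2$ is the same. At the tip, \eqref{diff} gives $(d\lambda_2,d\lambda_3)=-M(df_2,df_3)$ on $TS$, where $M=(M_{jk})_{j,k\in\{2,3\}}$ is symmetric and positive definite. There we take $(df_2,df_3)(V)=-(\sqrt{M_{33}},\sqrt{M_{22}})$. A partition of unity gives a field $V$. It satisfies (S1), because
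\[
\lambda_1df_1(V)=-\lambda_2df_2(V)-\lambda_3df_3(V).
\]
Its forward orbits stay in $P$ and reach the level $t_1$.

Let $\zeta_1$ be the first integral of $V$ on $S$ with the given values at level $t_1$. Extend it by the retraction onto $S$ along the fibres of the submersion $(f_2-f_1,f_3-f_1)$, and put $\zeta=(\zeta_1,z)$. Then (S2) holds. To check (S3), take a curve in $Z_t$ through a point of $P_t$, with constant $\zeta_1$ and initial velocity $\xi\ne0$. Its retraction to $S$ has velocity $0$ and acceleration $\mu V$ for some $\mu$. So $F''=\mu\,dF(V)+\nu(1,1,1)$ for some $\nu$. Pairing with $\lambda$ gives $\nu=H_\lambda(\xi,\xi)>0$. Then $f_1''=0$ gives $\mu<0$, and hence $f_2'',f_3''>0$. Where $df_j$ vanishes on the slice, $f_j$ has a nondegenerate minimum. Thus these charts are straight.

Finally, two equally oriented straight charts which agree on $S$ are connected by a path of such charts. Indeed, a path of maps $(\zeta_1,z)\mapsto(\zeta_1,L(\zeta_1)z)$, with invertible matrices $L$, makes their first derivatives agree on the arc. Linear interpolation then interpolates the Hessians on the arc, by \eqref{change}. Such a path can be inserted in a short interval of levels at either end of the strip. It does not affect (S1), since it fixes $S$. The orientation at the top is adjusted by the choice of $z$.
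\end{proof}

Straight charts need not extend through a pinch. Near a pinch the objectives are almost quadratic on the slices, and we must pass between straight charts and ordinary coordinates. We first do this in a model.

Let $h_2,h_3$ be quadratic polynomials on $\R^n$ with positive definite Hessians and distinct minimizers, and let $\Gamma$ be their Pareto arc. A pair $(\varphi,D)$ is \emph{admissible} if $D\subset\R^n$ is compact and convex, $\varphi$ embeds a neighbourhood of $D$ in $\R^n$, $\Gamma\subset\varphi(D)$, and both $h_j\circ\varphi$ are sqc on $D$. A \emph{move} is a smooth path of admissible pairs $(\varphi_\tau,D)$ with fixed $D$ and $\Gamma\subset\operatorname{int}\varphi_\tau(D)$. A \emph{chain} is a finite sequence of moves, affine changes of the variable, and restrictions to smaller convex sets.

\begin{lemma}\label{model}
There are $\varepsilon>0$, an interval $J$, a ball $\mathbb B\subset\R^{n-1}$ centred at $0$, and an admissible pair $(\Psi,J\times\mathbb B)$ such that:

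(i) $(h_2-\varepsilon h_3)(\Psi(u,z))=u$, each $h_j(\Psi(u,\cdot))$ is strongly convex with minimizer $0$, and $\Gamma\subset\Psi(\operatorname{int}J\times\{0\})$;

(ii) for every ball $D$ with $\Gamma\subset\operatorname{int}D$, there are chains in both directions between $(\mathrm{id},D)$ and $(\Psi,J\times\mathbb B)$.
\end{lemma}

\begin{proof}
We first construct a path of admissible pairs in which $D$ varies continuously. For fixed $\varphi$, Minkowski combinations connect any two admissible sets contained in a common one.

\emph{Step 1: making $h_2-\varepsilon h_3$ linear.} In suitable affine coordinates, and up to constants, $h_2=\sum a_ky_k^2$ and $h_3=\sum b_k(y_k-p_k)^2$ with $a_k,b_k>0$ and $0\ne p\ge0$. Then $y\ge0$ on $\Gamma$. Choose $\varepsilon$ so that $u=h_2-\varepsilon h_3$ is strongly convex, and let $v=(a_kp_k/b_k)_k$. The convex set
\[
D'=\{y:\ u(y)\le u(p),\ \partial_vh_2(y)\ge0\}
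\]
contains $\Gamma$. On it, $\partial_vh_3(y)=\nabla u(p)\cdot(y-p)\le0$, with equality only at $p$. Hence $\partial_vu>0$ on $D'$. Take linear coordinates $(\ell,z)$ with $v=\partial_\ell$, and consider the charts $((1-\tau)\ell+\tau u,\ z)$ for $0\le\tau\le1$. They are injective on $D'$, and in them
\[
\Hess h=D^2h-\frac{\tau\,\partial_vh}{1-\tau+\tau\,\partial_vu}\,D^2u .
\]
For $h=h_2$ the fraction lies in $[0,1]$, so the Hessian is a convex combination of $D^2h_2$ and $\varepsilon D^2h_3$. For $h_3$ and for $-\partial_vh_2$ the fraction is nonpositive, and for $u$ it is at most $1$. Thus $h_2,h_3$ have positive definite Hessians in all these charts, and $D'$ is convex in them by Lemma \ref{tietze}.

\emph{Step 2: straightening $\Gamma$.} In the chart $(u,z)$ we have $h_2=u+\varepsilon h_3$, and $\Gamma$ is the graph $z=\gamma(u)$, $u\in J$, of the minimizers of $h_3(u,\cdot)$. Enlarge the domain slightly and intersect it with $\{u\in J\}$. Write $h_3=\phi(u)+E$, where $\phi(u)=h_3(u,\gamma(u))$; then $\phi''>0$. By the Morse lemma with parameters, there is a chart $(u,\eta)$ near $\Gamma$ with $E=|\eta|^2$. Patch $\frac12\eta\cdot\partial_\eta$ near $\Gamma$ with a positive multiple of $(z-\gamma)\cdot\partial_z$ elsewhere, to get a field $W$ with $du(W)=0$ and $dE(W)=E$. The flow of $-W$ maps the domain into itself. At time $T$ it pulls $h_3$ back to
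\[
\phi+e^{-T}E=(1-e^{-T})\phi+e^{-T}h_3,
\]
which is strongly convex. For large $T$ the flow has the form $\eta=e^{-T/2}\eta_1(u,z)$, with $\eta_1$ independent of $T$ and $|\eta_1|^2=E$.

Deform $\eta_1$ through $\kappa^{-1}\eta_1(u,\gamma+\kappa(z-\gamma))$, $1\geq\kappa>0$, to its limit $L(u)(z-\gamma(u))$. Enlarge the domain to $J\times\mathbb B$, and continue linearly to $L(u)z$. For every map $\tilde\eta$ in this compact family, $|\tilde\eta|^2$ is strongly convex in $z$. By (F), all functions $\phi+e^{-T}|\tilde\eta|^2$ are strongly convex if $T$ is fixed large enough. The last embedding is $\Psi$. Enlarging all domains slightly, including $J$, gives (i) and puts $\Gamma$ in the interior of each image.

\emph{Step 3: from paths to chains.} Let $(\varphi_\tau,D_\tau)$ be the resulting path. If $\tau'$ is close to $\tau$, then a small dilation of $D_\tau$ about an interior point contains $D_{\tau'}$ and is admissible for all parameters between $\tau$ and $\tau'$. Composing $\varphi_\tau$ with a growing dilation is a move. After an affine change, passing from $\varphi_\tau$ to $\varphi_{\tau'}$ is a second move. Then restrict to $D_{\tau'}$. By compactness, finitely many such steps traverse the path in either direction.
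\end{proof}

\begin{lemma}\label{exist}
For all small $\delta>0$, the set $\cB$ of Lemma \ref{core} can be enlarged so that the hypotheses of Lemma \ref{attach} hold.
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates near the pinches.} Index the levels by a parameter $r$ which increases downwards. Take $r=c_1-f_1$ near the top of the cap and $r=r_*-(f_1-\min f_1)^{1/2}$ near the tip. Condition (S1) now reads $\partial_r(f_j\circ\varphi_r)>0$. Write $f_j=m_j(r)+\beta(r)g_j$ for $j=2,3$, with $\beta>0$ on $(0,r_*)$. The smooth functions $m_j,\beta$ are arbitrary except in two situations.

In Case II we use \eqref{top} near $r=0$. We call $r=0$ a pinch if $g_2(0,\cdot)$ and $g_3(0,\cdot)$ have the same minimizer.

If the tip is a pinch, use Morse coordinates $f_1=\min f_1+|x|^2$ near it, and put $\beta=r_*-r=|x|$, $\theta=x/|x|$ and $m_j=f_j(x_*)$. Then $g_j$ is smooth in $(r,\theta)$ up to $r_*$. As no multiplier has $\lambda_1=0$, we have $g_j(r_*,\theta)=-k_j\langle e,\theta\rangle$ with $k_j>0$ and one unit vector $e$. The critical points of $(1-\mu)g_2+\mu g_3$ near $e$ have $\partial_rf_j>0$, so they are the points of $P$ on the slice.

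The pinches now form a compact set. Near it, choose coordinates $y$ on the slices, smooth in $r$ and centred at the minimizer of $g_2$. In the two situations above, take translates of $x'/r$ and of the projection of $\theta$ onto $e^\perp$, respectively. There are a neighbourhood $\mathcal O$ of the pinches and constants $a,R_0>0$ such that, for $r\in\mathcal O$ and $|y|\le R_0$, the functions $g_j(r,\cdot)$ are uniformly strongly convex and, if $0<r<r_*$,
\begin{equation}\label{slack}
\partial_yg_j\cdot\partial_r\varphi_r\ge-a\quad\Longrightarrow\quad\partial_r(f_j\circ\varphi_r)>0 .
\end{equation}
At an interior pinch this holds because $\partial_rf_j>0$. Near the tip, the derivative equals $-g_j+(r_*-r)\partial_r(g_j\circ\varphi_r)$, with $g_j<0$. Near $r=0$ it equals
\begin{equation}\label{topder}
\alpha_j+r\bigl(2g_j+r\,\partial_r(g_j\circ\varphi_r)\bigr),\qquad\text{with }g_j>0 .
\end{equation}
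Let $s(r)$ be the maximum of $|y|$ over the points of $P$ at level $r$. This function is Lipschitz and vanishes exactly at the pinches.

\emph{Step 2: strips through the pinches.} Let $R$ be a close smooth approximation of $\max\{3s/2,s_0\}$, where $s_0>0$ is as small as we wish and the bound on $|R'|$ is independent of $s_0$. Put $\varphi_r(\zeta)=R(r)\zeta$ on the unit ball. The left side of the hypothesis in \eqref{slack} is $O(R)$. After shrinking $\mathcal O$, we obtain a strip over any compact interval in $\mathcal O\cap(0,r_*)$. We call it \emph{round}.

If $r_*$ is a pinch, we finish a round strip close to $r_*$ as follows. Let $\cD$ be a narrow circular cone with vertex $x_*$ and axis $e$, let $V=e$, and let $\zeta$ be the projection of $x$ onto $e^\perp$. Sufficiently close to $r_*$ this is a strip, and it matches the round one.

If $r=0$ is a pinch, we start a round strip at $r=\delta$, with its top set enlarged to the whole face. For small $\delta$ this is allowed by \eqref{top} and \eqref{topder}, since $y$ and $\partial_r\varphi_r$ are bounded on the face.

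\emph{Step 3: transitions.} Let regular levels $r_n$ tend to a pinch, and put $s_n=s(r_n)$. Rescale by
\[
r=r_n+s_n^2\tau,\qquad y=s_n\hat y,\qquad \hat g_j=\bigl(g_j(r,y)-g_j(r,0)\bigr)/s_n^2 .
\]
Along a subsequence, the $\hat g_j$ converge smoothly on bounded sets to quadratic polynomials $h_j(\hat y)$ with positive definite Hessians, independent of $\tau$. Their arc has $\max|\hat y|=1$ and contains $0$, so their minimizers are distinct. As $s$ is Lipschitz, a bounded interval of $\tau$ consists of regular levels for large $n$. Moreover,
\[
\partial_yg_j\cdot\partial_r\varphi=\partial_{\hat y}\hat g_j\cdot\partial_\tau\hat\varphi,\qquad\hat\varphi=\varphi/s_n .
\]
Hence any fixed chain from Lemma \ref{model}, run slowly enough in $\tau$, satisfies \eqref{slack}. For large $n$ it gives a sequence of matching strips. By the implicit function theorem, $\Psi$ is the smooth limit of embeddings $\Psi_r$ which satisfy Lemma \ref{model}(i) for $\hat g_2,\hat g_3$. Their inverses are straight charts. Linear interpolation between $\Psi$ and $\Psi_r$ over a unit interval of $\tau$ has speed $o(1)$, so it also gives a strip.

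Starting from the ball $|\hat y|\le5/4$, we thus pass from a round strip to a straight chart.

In the opposite direction, suppose that a strip from Lemma \ref{regular} arrives at $r_n$. By that lemma we may assume that it ends with $\hat\varphi=\Psi_{r_n}(u_0(\zeta_1),z)$ on a segment $I\times\{0\}$, for some monotone parametrization $u_0$. We have no bound on the derivatives of $u_0$, so we make two preparations.

First, interpolate linearly from $u_0$ to the affine bijection $u_1:I\to J$ with the same orientation, during a time $N$. The speed is at most $|J|/N$, so \eqref{slack} holds for an $N$ independent of $n$ and $u_0$. The two endpoints move outwards at a speed bounded below, while those of the Pareto arc move at speed $o(1)$. So the arc stays covered, and all the charts are straight.

Second, thicken the strips built so far, and restrict the last set to $I\times\varepsilon'\mathbb B$ for some $\varepsilon'>0$. Use $\Psi_r(u_1(\zeta_1),\kappa(\tau)z)$, where $\kappa$ increases from $1$ to $1/\varepsilon'$ in unit time. This dilation contributes a nonnegative term to \eqref{slack}, however large its speed, because $\hat g_j\circ\Psi_r$ is convex in $z$ with minimizer $0$.

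We have reached $(\Psi_r,J\times\mathbb B)$. A chain leads on to the ball $|\hat y|\le2$, which matches a round strip. The total time in $\tau$ is independent of $n$, as required.

One more transition is needed in Case II when $r=0$ is not a pinch. Apply Lemma \ref{model} to $h_j=g_j(0,\cdot)$, with $D$ the face, and run the chain slowly in the variable $\tau=\log(r/\delta)$. By \eqref{topder}, for small $\delta$ this leads from the face to a straight chart. In Case I, the chart induced by $X$ on the face is already straight.

\emph{Step 4: assembly.} Take $\mathcal O$ so small that it contains no end of the interval of levels which is not a pinch. Only finitely many components of the set of regular levels are not contained in $\mathcal O$. In each of these, place a transition from Step 3 near every end which is a pinch, and near $r=0$ if required. Use Lemma \ref{regular} on the part between them, continuing to the face or the tip where appropriate. The remaining intervals lie in $\mathcal O$ and carry round strips, for which $s_0$ is chosen last. We obtain finitely many matching strips from the face to the tip.

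Replace $X(\cB)$ by the intersection of its closed $\varepsilon$-neighbourhood with the half-spaces $b_i\ge0$. Thicken the strips by $\varepsilon$, starting below the lowest junction, and enlarge $D_0$ to the new face. For small $\varepsilon$ all the strict conditions persist, and $\zeta(P\cap\cD)\subset\operatorname{int}D_0$. Joining the strips completes the proof.
\end{proof}

\section{Global convexification}\label{global}

It remains to pass from a neighbourhood of $P$ to the whole manifold. This step works for every $m$.

\begin{lemma}\label{compress}
Suppose that $P$ is compact and lies in a chart with convex open image, in which all $f_i$ have positive definite Hessians. Then there are a smooth strongly convex function $\sigma$ on $\R^d$ and a diffeomorphism $\Theta$ of $\M$ onto a set $\Omega=\{\sigma<\eta\}$, such that the functions $\tilde f_i=f_i\circ\Theta^{-1}$ satisfy $D^2\tilde f_i\succ0$ on $\Omega$ and $\nabla\sigma\cdot\nabla\tilde f_i>0$ near $\partial\Omega$.
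\end{lemma}

\begin{proof}
Choose $\sigma$ so that $P\subset\{\sigma<0\}$ and $\{\sigma\le0\}$ lies in the chart. Let $\Sigma=\{\sigma=0\}$. For $x\in\Sigma$, a minimizer $x'$ of $\sum f_i$ on $\{F\le F(x)\}$ belongs to $P$. By strict convexity, $df_i(x)$ and $d\sigma(x)$ are positive on $x-x'$. A partition of unity therefore gives a complete vector field $v$ on $\M$ with $df_i(v)>0$ outside $\{\sigma<0\}$ and $d\sigma(v)=1$ near $\Sigma$. By coercivity, each backward orbit starting outside $\{\sigma<0\}$ reaches $\Sigma$. So the flow identifies $\M\setminus\{\sigma<0\}$ with $\Sigma\times[0,\infty)$. Denote these coordinates by $(\theta,t)$. For $t\le\eta_0$, with $\eta_0$ small, we are in the chart and $\sigma=t$.

Let $p(t)\ge1$ be smooth, with $p=1$ for $t\le0$ and $\eta:=\int_0^\infty dt/p<\eta_0$. Let $\Theta$ be the identity on $\{\sigma\le0\}$, and put $\Theta(\theta,t)=(\theta,s)$ with $s=\int_0^tdt'/p$. For $h=f_i$, the chain rule gives
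\[
D^2\tilde h=Q+(p-1)\bigl(h_tD^2\sigma+2\,d_\theta h_t\,ds\bigr)+\bigl((p^2-1)h_{tt}+pp'h_t\bigr)ds^2 .
\]
Here $Q$ is a continuous function of $(\theta,t,s)$, independent of $p$, and $Q=D^2h$ when $t=s=0$. Thus $Q\succ0$ for $0\le s\le t\le t_0$, with $t_0$ small. Also $h_t>0$, and the form multiplying $p-1$ is at least $\frac12h_tD^2\sigma-C(t)ds^2$.

Hence there is a positive continuous function $b$ such that $D^2\tilde h\succ0$, provided that
\[
p'\ge b\,(p-1)\ \text{ on }[0,\infty),\qquad p-1\ge b\ \text{ on }[t_0,\infty).
\]
For a larger $b$, the second condition also gives $\nabla\sigma\cdot\nabla\tilde h>0$ for $t\ge t_0$, since $d\tilde h=d_\theta h+ph_t\,d\sigma$. All requirements are met by $p=1+N\exp(B(t)-1/t)$ for $t>0$, where $B$ increases fast enough and $N$ is large.
\end{proof}

\begin{theorem}\label{main}
Let $m\le3$, and let $f_1,\dots,f_m$ be smooth coercive functions on a connected manifold $\M$. The following are equivalent.
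\begin{itemize}
\item[(a)] Problem \eqref{prob} is benign.
\item[(b)] Condition \eqref{SO} holds at every Pareto critical point and for every multiplier.
\item[(c)] For some Riemannian metric, each $f_i$ has a rescaling with positive definite Hessian.
\item[(d)] For some metric which makes $\M$ a Hadamard manifold, each $f_i$ has a strongly convex rescaling.
\item[(e)] There is a diffeomorphism $\Theta$ of $\M$ onto a bounded convex open subset of $\R^d$ such that each $f_i\circ\Theta^{-1}$ has a strongly convex rescaling.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{benign}, (a) and (b) are equivalent. Each of (d) and (e) implies (c). Under (c), all $f_i$ are sqc, and $H_\lambda=\sum\lambda_i\Hess f_i$ gives (b).

Assume (b). By repeating an objective, we may take $m=3$. Rescale as in Lemma \ref{rescale}(ii). If $d\ge2$, Lemmas \ref{attach} and \ref{exist} give a chart in which all $f_i$ are sqc on a compact convex set containing $P$. If $d=1$, then $\M$ is a line, since $f_1$ has no maximum, and any global chart has this property. By (F), for large $K$ the functions $e^{Kf_i}$ have positive definite Hessians on a convex neighbourhood of that set. Lemma \ref{compress}, applied to them, and Lemma \ref{rescale}(i) give (e).

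For (d), let $\beta$ be a smooth convex nondecreasing function of $\sigma$ on $\Omega$. Choose it to vanish outside the region near $\partial\Omega$ where all $\nabla\sigma\cdot\nabla\tilde f_i>0$, and to be at least $-\log(\eta-\sigma)$ close to $\partial\Omega$. The metric $e^{2\beta}|dx|^2$ on the convex set $\Omega$ is complete. Its sectional curvature on the plane spanned by Euclidean orthonormal vectors $\xi,\xi'$ is
\[
-e^{-2\beta}\bigl(D^2\beta(\xi,\xi)+D^2\beta(\xi',\xi')+|\nabla\beta|^2-d\beta(\xi)^2-d\beta(\xi')^2\bigr)\le0 .
\]
On $\ker d\tilde f_i$, the Hessian for this metric is $D^2\tilde f_i+(\nabla\beta\cdot\nabla\tilde f_i)|dx|^2\succ0$. Lemma \ref{rescale}(i) gives (d).
\end{proof}

\section{Examples with four objectives}\label{four}

We now show that Theorem \ref{main} fails for $m\ge4$ and $d\ge3$. It suffices to take $m=4$, since objectives may be repeated. The first example shows that (a) does not imply (c).

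\begin{theorem}\label{noRiem}
For every $d\ge3$ there are four coercive quartic polynomials on $\R^d$ which form a benign problem, but which are not all geodesically quasiconvex for any Riemannian metric.
\end{theorem}

\begin{proof}
Let $d=3$; in higher dimensions, add the squares of the remaining variables. For $t\in\R$ and $z\in\R^2$ put
\[
f_i=t^2+2\epsilon_it+z^{T}Q_iz+2(t^2+|z|^2)|z|^2,\qquad\epsilon=(1,1,-1,-1),
\]
\[
Q_{1,2}=I\pm\tfrac54\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Q_{3,4}=I\pm\tfrac54\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
For $\lambda\in\Delta$ let $e=\sum\lambda_i\epsilon_i$. The least eigenvalue of $Q_\lambda=\sum\lambda_iQ_i$ is at least $1-\frac54\sqrt{(1+e^2)/2}$. This is at least $-1/4$, and it is positive if $|e|\le1/2$. A critical point of $f_\lambda$ satisfies
\[
t(1+2|z|^2)=-e,\qquad\bigl(Q_\lambda+(2t^2+4|z|^2)I\bigr)z=0 .
\]
The matrix in the second equation is positive definite if $|e|\le1/2$ or $|z|^2>1/16$. Otherwise $|t|\ge4/9$, and it is again positive definite. Hence $z=0$, $t=-e$ and $H_\lambda\succ0$. By Lemma \ref{benign}, the problem is benign.

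At the origin, $df_i=2\epsilon_i\,dt$. For any metric, the restriction of $\Hess f_i$ to the plane $dt=0$ is therefore $2Q_i+\epsilon_iG$, with one symmetric matrix $G$ for all $i$. Let $\xi_i$ be a unit eigenvector of $Q_i$ for the eigenvalue $-1/4$. Both $(\xi_1,\xi_2)$ and $(\xi_3,\xi_4)$ are orthonormal bases of $\R^2$, so
\[
\sum_i\Hess f_i(\xi_i,\xi_i)=-2+\operatorname{tr}G-\operatorname{tr}G=-2 .
\]
Thus some $f_i$ has a strict local maximum along the geodesic with initial velocity $\xi_i$.
\end{proof}

The second example shows that (d) does not imply (e). It rests on the fact that affine incidence properties can fail on Hadamard manifolds; see \cite{KLLN} for related phenomena. Forcing segments through prescribed sets is a device also used for convex neural codes \cite{JLY}.

\begin{theorem}\label{noEucl}
Let $d\ge3$ and $\M=\mathbb H^2\times\R^{d-2}$. There are smooth coercive functions $f_1,\dots,f_4$ on $\M$ with positive definite Hessians, and a number $\varepsilon>0$, with the following property. If $\sup|g_i-f_i|<\varepsilon$ for all $i$, then there is no continuous map $\Xi$ from a convex subset of any $\R^n$ onto $\M$ such that all $g_i\circ\Xi$ are quasiconvex.
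\end{theorem}

\begin{proof}
Take a large equilateral triangle in $\mathbb H^2$. Its medians meet only at its centre, at a fraction $\alpha$ of their length from the vertices. As the inradius is bounded, we may assume $\alpha>2/3$. Lift the vertices to points $a,b,c\in\M$ with heights $0,1,0$ in one Euclidean direction. Let $p$ and $q$ be the midpoints of the geodesic segments $[a,b]$ and $[a,c]$. Over the centre, $[c,p]$ has height $\alpha/2$ and $[b,q]$ has height $1-\alpha$. Hence these two segments are disjoint.

For $x,y\in\M$ and $\eta>0$ put
\[
E^\eta_{xy}=\sqrt{\dist(\cdot,x)^2+\eta^2}+\sqrt{\dist(\cdot,y)^2+\eta^2}-\dist(x,y)-3\eta .
\]
On a Hadamard manifold this function is smooth and coercive, and its Hessian is positive definite. It is at most $-\eta$ on $[x,y]$, and the set $\{E^\eta_{xy}\le\eta\}$ shrinks to $[x,y]$ as $\eta\to0$. Let $f_3=E^\eta_{cp}$ and $f_4=E^\eta_{bq}$, with $\eta$ so small that $\{f_3\le\eta\}$ and $\{f_4\le\eta\}$ are disjoint. Let $f_1=E^\varepsilon_{ab}$ and $f_2=E^\varepsilon_{ac}$, with $\varepsilon<\eta/2$. Every path from $a$ to $b$ contains a point equidistant from $a$ and $b$. If the path lies in $\{f_1\le\varepsilon\}$ and $\varepsilon$ is small, this point is so close to $p$ that $f_3<-\eta/2$ there. Likewise, every path from $a$ to $c$ in $\{f_2\le\varepsilon\}$ meets $\{f_4<-\eta/2\}$.

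Suppose that $\Xi$ exists. The sets $U_i=\{g_i\circ\Xi\le0\}$ are convex, and $U_3\cap U_4=\emptyset$. Choose preimages $a',b',c'$ of $a,b,c$. Then $[a',b']\subset U_1$ and $[a',c']\subset U_2$. So these segments contain points $p'\in U_3$ and $q'\in U_4$, respectively. Since $c'\in U_3$ and $b'\in U_4$, we get $[c',p']\subset U_3$ and $[b',q']\subset U_4$. But two such segments in a Euclidean triangle always meet, which is a contradiction.
\end{proof}

Theorem \ref{noEucl} covers arbitrary rescalings, nonsmooth perturbations, and reformulations with additional variables.

\section{Conclusion and discussion}

We have characterized the smooth coercive problems with at most three objectives that can be made strongly convex by rescaling the objectives and choosing a metric. They are exactly the benign problems, and a change of variables always suffices. With four objectives, benign problems, geodesically convex problems and Euclidean convex problems in other coordinates form three different classes.

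Some limitations should be noted. The construction proves existence only: it uses the Pareto set, and it gives no bound on the distortion of the new metric. Theorem \ref{main} concerns smooth objectives, and its analogue for the locally Lipschitz problems of \cite{THJC} is not addressed here. Finally, for $m\ge4$ we have no characterization of property (c). In the example of Theorem \ref{noRiem}, $dF$ has rank one at a Pareto point. We do not know whether (a) implies (c) for $m\ge4$ when $dF$ has rank $m-1$ on all of $P$.

\end{document}
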